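# HOW MUCH SMOOTHING DOES THE EMPIRICAL TRANSFORMATION NEED? MINIMAX EXPONENTS FOR CONDITIONAL DENSITY AND REGRESSION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moriyama and Maesono (2020) estimate a conditional density and a regression function after transforming a scalar covariate by its empirical distribution function, or by a kernel-smoothed version of it. We study the best accuracy that any estimator can obtain from the transformed data. The smoothing kernel is symmetric and positive exactly on $(-1,1)$, and its bandwidth is $b_n$. The design density is assumed only to be at least $a>0$ near the point of interest, and the target is $\beta$-Hölder. If $anb_n/\log n\to c$, the pointwise minimax mean squared error is $n^{-\min\{\rho(c),r_0\}+o(1)}$, where $r_0$ is the exponent for untransformed data and
$$\rho(c)=\inf_{0<p\le 1/2}\frac{2+2\pi c\cot \pi p}{3-2p}.$$
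We prove this for $1<\beta\le10$ for the conditional density and for $1<\beta\le5$ for regression. The upper bounds hold for all $\beta>1$. In particular, for $\beta=2$ the regression rate $n^{-4/5}$ is attainable when $c>0.0132\ldots$ and unattainable when $c$ is below this constant.

*Key Words and Phrases:* censored spacings, conditional density, empirical transformation, minimax lower bound, regression function, smoothed ranks.

&nbsp;

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real random variables. Write $g$ for the density of $X$, $f_{Y|x}$ for the conditional density of $Y$, and $m(x)=E[Y|X=x]$. We estimate $f_{Y|x_0}(y_0)$ and $m(x_0)$ at a fixed point, taken to be $x_0=y_0=0$. Let $K$ be a symmetric probability density that is positive on $(-1,1)$ and zero elsewhere, and let $W$ be its distribution function. The empirical distribution function and its smoothed version with bandwidth $b=b_n>0$ are
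$$G_n(x)=\frac1n\sum_{j=1}^n 1(X_j\le x),\qquad \widehat G(x)=\frac1n\sum_{j=1}^nW\Big(\frac{x-X_j}{b}\Big).$$

Kernel regression on $G_n(X_i)$ goes back to Yang (1981) and Stute (1984). Faugeras (2009) used empirical transformations for conditional densities, and Ruppert and Cline (1994) used smoothed ones to reduce bias in density estimation. Building on Ćwik and Mielniczuk (1989), Moriyama and Maesono (2020) proposed
$$\widehat f^{\diamond}_{Y|0}(0)=\frac1{nh^2}\sum_{i=1}^nK\Big(\frac{Y_i}{h}\Big)K\Big(\frac{\widehat G(X_i)-\widehat G(0)}{h}\Big)$$
with $b=h$, together with its analogue based on $G_n$ and the corresponding regression estimators. For a smooth design they found the same order of error with $\widehat G$ as with $G_n$, and they motivated $\widehat G$ by the continuity of the resulting estimate. Kerkyacharian and Picard (2004) allow irregular designs, but measure the smoothness of the target after transformation. None of these works gives a lower bound that depends on how much the transformation is smoothed.

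To see how far the approach can be improved, we allow an arbitrary estimator based on
$$\mathcal D_b=\big\{\widehat G(0),\ (\widehat G(X_1),Y_1),\dots,(\widehat G(X_n),Y_n)\big\}.$$
These data determine $G_n(0)$ and all $G_n(X_i)$. Our lower bounds therefore cover the four estimators of Moriyama and Maesono and the estimator of Faugeras, with any second-stage kernel, bandwidth rule or bias correction computed from $\mathcal D_b$.

Fix $0<a<1/2$, $M>0$ and $\beta>1$, and put $d=\lceil\beta\rceil-1$. The norm $\|\psi\|_\beta$ is the largest of the supremum norms of the derivatives of $\psi$ of order at most $d$ and the $(\beta-d)$-Hölder constants of those of order $d$. Throughout, we assume
$$g\ge a\ \text{ on }[-1,1],\qquad \frac{anb_n}{\log n}\to c\in[0,\infty].\tag{1}$$
No smoothness of $g$ is assumed.

Let $\rho$ be the function in the abstract, with $\rho(\infty)=1$. To parametrize it, define for $0\le\tau\le\pi^{-2}$
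$$\theta(\tau)=2\int_0^{\sqrt\tau}\sqrt{1-\pi^2t^2}\,dt=\frac{\alpha+\sin\alpha\cos\alpha}{\pi},\qquad \alpha=\arcsin(\pi\sqrt\tau).\tag{2}$$
For $\tau>0$, the convex function $p+\pi\tau\cot\pi p$ on $(0,1/2]$ has minimum $\theta(\tau)$, attained at $p=\alpha/\pi$. Multiplying by $r$ and rearranging gives
$$\rho(r\tau)=r\qquad\text{when}\qquad \theta(\tau)=\frac32-\frac1r.\tag{3}$$
Hence $\rho$ is continuous, increases strictly from $\rho(0)=2/3$ to $\rho(\pi^{-2})=1$, and then stays at 1.

Our estimators first reconstruct the covariates. We show that $\mathcal D_b$ reveals each spacing between neighbouring covariates that is shorter than $b$, and censors the others. Let $N(v)$ count the covariates in a window that starts at $v$ and has length at most $b$. If $\phi(0)=1$, then
$$\int_{X_j}^{X_i}\{1-\phi(N(v))\}\,dv$$
can be computed from $\mathcal D_b$, because empty windows contribute nothing. We choose $\phi$ so that $E\phi(N(v))$ is nearly zero for every design in (1). The integral then estimates $X_i-X_j$, and local polynomial weights are applied to the reconstructed positions.

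We begin with the conditional density. Let $\mathcal P_f$ contain the distributions with $g$ as in (1) for which $(x,y)\mapsto f_{Y|x}(y)$ has norm $\|\cdot\|_\beta\le M$ on $[-1,1]\times\mathbb R$. Put
$$R_f=\inf_T\sup_{\mathcal P_f}E\big[T(\mathcal D_{b_n})-f_{Y|0}(0)\big]^2 .$$

**Theorem 1** *Assume (1) and $\beta>1$, and let $r_f=\min\{\rho(c),\beta/(\beta+1)\}$. Then $R_f\le n^{-r_f+o(1)}$. If $r_f\le10/11$, which holds for every $c$ when $\beta\le10$, then*
$$R_f=n^{-r_f+o(1)}.$$

**Proof:** *Given in the appendix.*

**Remark 1** Relation (3) reflects a balance between two errors. The nearest $k=n^r$ observations occupy an interval of length at most of order $k/n$. Their positions can be recovered with relative error about $k^{-\theta(c/r)}$. Equating $(k/n)k^{-\theta(c/r)}$ with the noise level $k^{-1/2}$ gives (3). The lower bound shows that the responses cannot be used to improve this exponent.

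**Remark 2** Inferring empty cells from occupied ones is the idea of the unseen-species literature, beginning with Good and Toulmin (1956). The work closest in technique is Wu and Yang (2019), who use linear functions of Poisson counts and moment-matching priors. Bessel functions, Laguerre polynomials and complex analysis appear in related problems in Orlitsky et al. (2016) and Polyanskiy and Wu (2019). The bounds of Wu and Yang determine the logarithm of the extrapolation error up to a constant factor, which is not enough to identify $\rho$. The estimates that we need are proved directly in Lemmas 2 and 4.

We turn to regression. Let $\mathcal P_m$ contain the distributions with $g$ as in (1) for which $\|m\|_\beta\le M$ and $V[Y|X=x]\le M$ on $[-1,1]$. Put
$$R_m=\inf_T\sup_{\mathcal P_m}E\big[T(\mathcal D_{b_n})-m(0)\big]^2 .$$

**Theorem 2** *Assume (1) and $\beta>1$, and let $r_m=\min\{\rho(c),2\beta/(2\beta+1)\}$. Then $R_m\le n^{-r_m+o(1)}$. If $r_m\le10/11$, which holds for every $c$ when $\beta\le5$, then*
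$$R_m=n^{-r_m+o(1)}.$$
*For any $\beta>1$, if $\rho(c)>2\beta/(2\beta+1)$, then $R_m$ is of exact order $n^{-2\beta/(2\beta+1)}$.*

**Proof:** *Given in the appendix.*

The exponents $\beta/(\beta+1)$ and $2\beta/(2\beta+1)$ are the classical ones for untransformed data (cf. Stone (1980)). Table 1 gives the constant $c^*$ at which $\rho$ reaches them, computed from (2) and (3). When $c<c^*$, every estimator based on $\mathcal D_b$ loses a power of $n$.

Table 1: Critical smoothing bandwidths $b_n=c^*\log n/(an)$

| Classical exponent | $\beta$ (conditional density) | $\beta$ (regression) | $c^*$ |
|---|---|---|---|
| 3/4 | 3 | 3/2 | 0.0053 |
| 4/5 | 4 | 2 | 0.0132 |
| 6/7 | 6 | 3 | 0.0266 |
| 8/9 | 8 | 4 | 0.0363 |
| 10/11 | 10 | 5 | 0.0435 |

**Remark 3** For the exponent $4/5$ we have $c^*=2(1-\sin t)/(5\pi^2)$, where $\cos t=t$. This is far less smoothing than is needed to avoid censoring. Where $g=a$, a window of length $b_n$ is empty with probability $n^{-c+o(1)}$. The expected number of empty windows in a neighbourhood of length $n^{-1/5}$ therefore diverges for all $c<4/5$.

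The least favourable designs in Theorems 1 and 2 are step functions whose heights grow like a power of $\log n$. The next theorem shows that the order $\log n/n$ of the threshold does not depend on this growth.

**Theorem 3** *Let $\beta>1$ and $nb_n=o(\log n)$. If the condition $g\le1$ is added to $\mathcal P_f$ and $\mathcal P_m$, both minimax risks are still at least $n^{-2/3-o(1)}$.*

**Proof:** *Given in the appendix.*

**Remark 4** The bandwidths of Moriyama and Maesono correspond to $c=\infty$. Their smoothing step therefore preserves enough information for the classical exponents under (1), although we do not claim that their particular estimators attain them on these classes. Compact support of $K$, which they also assume, is essential for our lower bounds. If $K>0$ everywhere, the argument of Lemma 1 shows that $\mathcal D_b$ determines the covariates for every $b>0$.

**Remark 5** We do not determine the $n^{o(1)}$ factors, the exact exponent when $r_f$ or $r_m$ exceeds $10/11$ and is below its classical value, or the critical constants under a fixed upper bound on $g$.

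## Appendix: Proofs of Theorems

Write $q_j(z)=e^{-z}z^j/j!$ and $[t]_b=\max\{-b,\min(t,b)\}$. We call $[X_i-X_j]_b$ a clipped difference. Constants $C$ may depend on fixed parameters, but not on $n$, $s$, $j$, $h$ or the underlying distribution. Statements are for sufficiently large $n$ or $s$.

### Proof of Theorem 1

Lemma 1 identifies the information in $\mathcal D_b$. Lemmas 2 and 3 give the upper bound, and Lemmas 4 and 5 give the lower bound.

**Lemma 1** *Put $X_0=0$. The data $\mathcal D_b$ are a function of the responses and of $[X_i-X_j]_b$, $0\le i,j\le n$. Conversely, the values $\widehat G(X_i)$, $0\le i\le n$, measurably determine the signs of the $X_i$ and all $[X_i-X_j]_b$, $1\le i,j\le n$.*

*Proof.* The first claim follows from $W(t/b)=W([t]_b/b)$. The function $\widehat G$ is nondecreasing, and strictly increasing near each observation, so $X_i$ has the sign of $\widehat G(X_i)-\widehat G(0)$.

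For the rest we use a monotonicity argument familiar from paired-comparison models. Suppose $x,x'\in\mathbb R^n$ have the same transformed values, and put
$$e_{ij}=W\Big(\frac{x_i-x_j}b\Big)-W\Big(\frac{x'_i-x'_j}b\Big).$$
Then $e_{ij}=-e_{ji}$ and $\sum_je_{ij}=0$, so
$$\sum_{i,j}e_{ij}\{(x_i-x_j)-(x_i'-x_j')\}=2\sum_i(x_i-x_i')\sum_je_{ij}=0 .$$
Each summand on the left is nonnegative, and is zero only if $e_{ij}=0$. Since $W$ is injective on $[-1,1]$, the clipped differences agree.

Shortening every spacing longer than $b$ to $b$ leaves the clipped differences unchanged, so their possible arrays form a compact set. The map from this set to the transformed values is continuous and injective. Its inverse is therefore continuous. □

**Lemma 2** *Fix $0<\tau<\pi^{-2}$ and $0<\theta'<\theta(\tau)$. For large $s$ there is a function $\phi$ on the nonnegative integers such that*
$$\phi(0)=1,\qquad \sup_j|\phi(j)|\le e^{(1/2-\theta')s},\qquad \sup_{z\ge\tau s}\Big|\sum_j\phi(j)q_j(z)\Big|\le e^{-\theta's}.$$

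*Proof.* The function $S(v)=(\sin\sqrt v/\sqrt v)^2$ is entire. For $v>0$ it satisfies $0\le S(v)\le\min(1,1/v)$ and $1\le S(-v)\le e^{2\sqrt v}$. By (2), we can fix an integer $Q\ge2$ such that
$$\theta_Q:=\frac{2\sqrt\tau}{Q}\sum_{i=1}^Q\sqrt{1-\pi^2\tau i^2/Q^2}>\theta' .$$
Put $\Delta=\sqrt{\tau s}/Q$ and
$$H(v)=\prod_{i=1}^QS\big(\Delta^2(v-s+\pi^2i^2\Delta^2)\big).$$
For $0\le v\le s$,
$$\log H(v)\le2\Delta\sum_{i=1}^Q\sqrt{(s-v-\pi^2i^2\Delta^2)_+}\le2\int_0^\infty\sqrt{(s-v-\pi^2t^2)_+}\,dt=\frac{s-v}2.\tag{4}$$
For $v>s$ we have $H(v)\le\min\{1,\Delta^{-4}(v-s)^{-2}\}$, so $\int_s^\infty H\le2/\Delta^2\le1$. Uniformly on $[0,1]$, $\log H(v)=\theta_Qs+O(\log s)$. As $H\ge0$, it follows that $A:=\int_0^sH\ge se^{\theta's}$.

For fixed real $\xi_2$, the function $\xi_1\mapsto H(\xi_1^2+\xi_2^2)$ is entire of exponential type at most $2Q\Delta=2\sqrt{\tau s}$, and it belongs to $L^1\cap L^2$. By the Paley–Wiener theorem, its Fourier transform vanishes at frequencies $2\sqrt z$ with $z\ge\tau s$. Integrating over $\xi_2$ and passing to polar coordinates gives
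$$\int_0^\infty H(v)J_0(2\sqrt{vz})\,dv=0\qquad(z\ge\tau s),\tag{5}$$
where $J_0$ is the Bessel function.

For $v\ge0$, the Laguerre polynomials satisfy
$$L_j(0)=1,\qquad |L_j(v)|\le e^{v/2},\qquad \sum_jL_j(v)q_j(z)=J_0(2\sqrt{vz})$$
(Szegő (1975), (5.1.16) and (7.21.3)). Define
$$\phi(j)=\frac1A\int_0^sL_j(v)H(v)\,dv .$$
Since $L_0\equiv1$, we have $\phi(0)=1$. By (4), $|\phi(j)|\le se^{s/2}/A$. By (5) and $|J_0|\le1$, we have $|\sum_j\phi(j)q_j(z)|\le A^{-1}\int_s^\infty H\le1/A$ for $z\ge\tau s$. □

**Lemma 3** *Let $0<r<1$, and suppose that $r\le2/3$ or $r<\rho(c)$. Put $h_0=n^{r-1}$ and $\eta=\min(1,n^{1-3r/2})$. For each $h\in[h_0,1/\log n]$ there are weights $w_i(h)$, depending only on the transformed covariates, $\widehat G(0)$ and independent randomization, with the following properties. With probability $1-O(n^{-2})$, uniformly in $g$ and $h$, the weights vanish unless $X_i\in[0,1]$, and for every $\psi$ on $[-1,1]$,*
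$$\sum_iw_i(h)^2\le\frac C{nh},\qquad \Big|\sum_iw_i(h)\psi(X_i)-\psi(0)\Big|\le C\big(\|\psi\|_\beta h^\beta+\eta h\|\psi'\|_\infty\big).\tag{6}$$

*Proof.* If $r\le2/3$, then $\eta=1$. Put equal weights on the $\lceil nh\rceil$ smallest positive covariates. By a Chernoff bound they exist and lie in $[0,3h/a]$ with the required probability, and (6) follows.

Now let $2/3<r<\rho(c)$, and put $s=r\log n$. By (3), we can choose $\tau<\pi^{-2}$, $\delta\in(0,1)$ and $\theta'$ with
$$r\tau<(1-\delta)c,\qquad \frac32-\frac1r<\theta'<\theta(\tau).$$
Then $b':=\tau s/\{a(1-\delta)n\}\le b_n$ and $e^{-\theta's}\log n=o(\eta)$. Take $\phi$ from Lemma 2.

Draw an independent Poisson variable $n'$ with mean $(1-\delta)n$, and retain the first $n'$ observations. If $n'>n$, which has exponentially small probability, set all weights to zero. Do the same whenever the construction below is undefined. Viewing the sample as part of an infinite sequence, we may treat the retained covariates as a Poisson process of intensity $(1-\delta)ng$. Only retained points are used below.

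Let $N(v)$ be the number of points in $(v,v+b']$, and let $X_*$ be the smallest positive point. For $X_i>0$, define
$$\widetilde X_i=\int_{X_*}^{X_i}\{1-\phi(N(v))\}\,dv,\qquad \widehat X_i=\max_{0<X_j\le X_i}\widetilde X_j .$$
These quantities are observable. Between consecutive points $X''<X'$, the integrand vanishes unless $v=X'-t$ with $0<t\le\min(X'-X'',b')$. For such $v$, $N(v)$ counts the points with $0\le X_j-X'\le b'-t$. Lemma 1 supplies all of this information.

Consider the integrals of $\phi(N(v))$ over the intervals $[jb',(j+1)b']$. Each is bounded by $b'\|\phi\|_\infty$. Those with even $j$ are independent, as are those with odd $j$. For $0\le v\le1/2$, the Poisson variable $N(v)$ has mean at least $\tau s$. Lemma 2, Hoeffding's inequality and a union bound over at most $n$ partial sums therefore give, with probability $1-O(n^{-2})$,
$$\Big|\int_0^x\phi(N(v))\,dv\Big|\le e^{-\theta's}\Big\{x+C\sqrt{n^rb'(x+b')\log n}\Big\}\le\frac\eta2\max(x,h_0)$$
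for all $0\le x\le1/2$. The last step uses $n^rb'\le Ch_0\log n$ and $b'\le h_0$. With probability of the same order, $X_*\le n^{-r/2}/2=\eta h_0/2$. The resulting error bound for $\widetilde X_i$ is nondecreasing in $X_i$, so it passes to the running maximum:
$$|\widehat X_i-X_i|\le\eta\max(X_i,h_0)\qquad(0<X_i\le1/2).\tag{7}$$

For $j=0,\dots,d$, let $B_j=\{i:2j+1\le\widehat X_i/h\le2j+2\}$. By Chernoff bounds, we may also assume that $[1/4,1/2]$ contains a point and that each interval $[(2j+5/4)h,(2j+7/4)h]$ contains at least $nh/C$ points. Since $\eta\to0$, (7) gives $|B_j|\ge nh/C$. By monotonicity, points beyond $1/2$ have $\widehat X_i\ge1/8$ and belong to no $B_j$. Thus every $i\in B_j$ satisfies $X_i\le Ch$ and $|\widehat X_i-X_i|\le C\eta h$.

Form the matrix whose $j$th row is the average over $B_j$ of $(1,\widehat X_i/h,\dots,(\widehat X_i/h)^d)$. Its entries are bounded. By multilinearity, its determinant is an average of Vandermonde determinants, each at least 1. Its inverse is therefore bounded, and there are bounded numbers $\gamma_j$ such that the weights $w_i=\gamma_j/|B_j|$, $i\in B_j$, satisfy
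$$\sum_iw_i\widehat X_i^{\,l}=1(l=0),\qquad l=0,\dots,d .$$
Set all other weights to zero. Then $\sum|w_i|\le C$ and $\sum w_i^2\le C/(nh)$. Taylor's formula gives $|\sum w_i\psi(\widehat X_i)-\psi(0)|\le C\|\psi\|_\beta h^\beta$. Replacing $\widehat X_i$ by $X_i$ costs at most $C\eta h\|\psi'\|_\infty$. □

**The upper bound.** Take $r\le\beta/(\beta+1)$ as in Lemma 3. We use a different window in $x$ at each resolution in $y$, as in sparse-grid constructions. Let $\chi$ be a bounded function supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,d$. Put
$$\chi_0=\chi,\qquad \chi_j(y)=2^j\chi(2^jy)-2^{j-1}\chi(2^{j-1}y)\quad(j\ge1).$$
Define $j_n$ by $2^{j_n}\le n^{r/(2\beta)}<2^{j_n+1}$, and let $h_j=2^jh_0$. The restriction on $r$ gives $h_{j_n}\le n^{-r/(2\beta)}$. The estimator is
$$\sum_{j=0}^{j_n}\sum_iw_i(h_j)\chi_j(Y_i),$$
truncated to $[0,M]$.

Let $\psi_j(x)=E[\chi_j(Y)|X=x]$. Then $\|\psi_j\|_\beta\le C$. Taylor expansions of $f_{Y|x}(y)$ and $\partial_xf_{Y|x}(y)$ in $y$ give
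$$\Big|\sum_{j\le j_n}\psi_j(0)-f_{Y|0}(0)\Big|\le C2^{-j_n\beta},\qquad \|\psi_j'\|_\infty\le C2^{-j(\beta-1)} .$$
Condition on the covariates and the randomization, and suppose that the conclusions of Lemma 3 hold for every $h_j$. The bias is at most
$$C\Big(2^{-j_n\beta}+\sum_{j\le j_n}h_j^\beta+\sum_{j\le j_n}\eta h_j2^{-j(\beta-1)}\Big).$$
The first two terms are $O(n^{-r/2})$. The last sum is geometric, and its first and last summands are both $O(n^{-r/2})$. Hence the bias is $O(n^{-r/2}\log n)$.

Level $j$ has conditional variance at most $C2^j/(nh_j)=Cn^{-r}$, so the conditional standard deviation of the sum is $O(n^{-r/2}\log n)$. Because of the truncation, the exceptional event contributes $O(n^{-2}\log n)$ to the risk. Averaging over the randomization cannot increase the risk. Therefore $R_f\le Cn^{-r}\log^2n$, and letting $r\uparrow r_f$ proves the upper bound.

For the lower bound, let $Z$ be a positive random variable, and let $N$ be Poisson with mean $Z$ conditionally on $Z$. For a function $u$ with $|u|\le1$, write
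$$\mu_j=P(N=j),\qquad u_j=E[u(Z)|N=j],\qquad I(u)=\sum_{j\ge1}\mu_ju_j^2 .$$
The sum omits $j=0$. We seek $u$ for which $Eu(Z)$ is large and $I(u)$ is small.

**Lemma 4** *Fix $0<\tau\le1/20$. Put $\lambda=\tau s$, and let $Z$ be uniform on $[\lambda,s^4]$. As $s\to\infty$, there are functions $u$ with $|u|\le1$ such that*
$$Eu(Z)=(1+o(1))s^{-6}e^{-\theta(\tau)s},\qquad I(u)=o(e^{-s}).$$

*Proof.* Put $B=e^{\theta(\tau)s}$ and $p_0=\alpha/\pi$, with $\alpha$ as in (2). Then $p_0<1/4$ and $\theta(\tau)<1/2$. The function
$$\Phi(p)=p^2\exp(p^2-sp-\pi\lambda\cot\pi p)$$
is holomorphic and has no zeros in the strip $|\mathrm{Re}\,p|<1$ with the origin removed. We shall use
$$\mathrm{Re}\cot\pi(\gamma+\mathrm it)=\frac{\sin2\pi\gamma}{\cosh2\pi t-\cos2\pi\gamma}.\tag{8}$$

Consider the two rectangles $|\mathrm{Re}\,p|\le p_0$, $|\mathrm{Im}\,p|\le1$ and $|\mathrm{Re}\,p|\le p_0$, $|\mathrm{Im}\,p|\le3$. On their boundaries, (8) gives $\mathrm{Re}\cot\pi p\le\cot\pi p_0$, and hence
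$$|1/\Phi(p)|\le C\exp(sp_0+\pi\lambda\cot\pi p_0)=CB .$$
Write $1/\Phi=A_++A_-$, where $A_-$ is the principal part of the Laurent series at 0. Then $A_+$ is holomorphic in the strip, while $A_-$ is holomorphic away from 0 and vanishes at infinity. Cauchy's formula on the taller and the shorter rectangle, respectively, gives
$$|A_+(\mathrm it)|\le CB\ \ (|t|\le2),\qquad |A_-(p)|\le CB\ \ (|\mathrm{Im}\,p|\ge2\text{ or }|\mathrm{Re}\,p|\ge1/2).\tag{9}$$

Define
$$F(p)=p^{-2}e^{\lambda/p}\Phi(p)A_+(p)=p^{-2}e^{\lambda/p}\{1-\Phi(p)A_-(p)\}.$$
The first expression shows that $F$ is holomorphic in the whole strip, since $\pi\cot\pi p-1/p$ is. The second shows that, for fixed $s$, $F(p)=O(|p|^{-2})$ as $|\mathrm{Im}\,p|\to\infty$. As $|\Phi(\mathrm it)|=t^2e^{-t^2}$, (9) gives $\int|F(\mathrm it)|\,dt\le CB$.

Let $\int_{(\gamma)}$ denote $(2\pi\mathrm i)^{-1}$ times the integral *down* the line $\mathrm{Re}\,p=\gamma$. For $z\ge\lambda$, put
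$$\nu(z)=\int_{(0)}e^{(z-\lambda)/p}F(p)\,dp .$$
This function is real by conjugate symmetry, and $|\nu|\le CB$.

To bound its tail, move the line to $\mathrm{Re}\,p=-1/2$. This is permitted because $|e^{(z-\lambda)/p}|\le1$ in the left half-plane. The term $p^{-2}e^{z/p}$ integrates to zero, so (8) and (9) give
$$|\nu(z)|\le CBe^{s/2}\int\exp\Big(-t^2-\frac{2z}{1+4t^2}\Big)dt\le Ce^{s-\sqrt z}.\tag{10}$$
Here we used $t^2/2+2z/(1+4t^2)\ge\sqrt z-1/8$.

Next, let
$$\Gamma_j(p)=\Big(\frac p{p-1}\Big)^{j+1}-\int_0^\lambda e^{z/p}q_j(z)\,dz .$$
On the imaginary axis, $\Gamma_j(p)=\int_\lambda^\infty e^{z/p}q_j(z)\,dz$. The Poisson convolution identity and analytic continuation then give
$$e^{-\lambda/p}\Gamma_j(p)=\sum_{i=0}^jq_{j-i}(\lambda)\Big(\frac p{p-1}\Big)^{i+1}.$$
The right side is holomorphic in the strip and bounded at infinity. By Fubini's theorem and a shift of contour,
$$\int_\lambda^\infty q_j(z)\nu(z)\,dz=\int_{(3/4)}p^{-2}(1-\Phi A_-)\Gamma_j\,dp=1(j=0)+e_j,$$
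where
$$e_j=-\int_{(3/4)}p^{-2}\Phi A_-\Gamma_j\,dp .$$
The term $1(j=0)$ is the residue of $p^{j-1}(p-1)^{-j-1}$ at $p=1$, obtained by closing the contour to the right.

On the line $p=3/4+\mathrm it$ we have
$$|p^{-2}\Phi A_-|\le CBe^{-t^2-3s/4+\pi\lambda},\qquad \Big|\frac p{p-1}\Big|\le3<e^{4/3},\qquad \Big|\int_0^\lambda e^{z/p}q_j(z)\,dz\Big|\le e^{4\lambda/3}.$$
Since $(\pi+4/3+1/2)\lambda\le5\lambda\le s/4$, it follows that
$$|e_j|\le CBe^{-s/2-\lambda/2}\qquad(j\le\lambda).\tag{11}$$
For every $j$, the second term of $\Gamma_j$ contributes at most the same amount. For the first term, move the line to $p=1/2+\mathrm it$, where $|p/(p-1)|=1$ and $|p^{-2}\Phi A_-|\le CBe^{-t^2-s/2}$. This gives
$$|e_j|\le CBe^{-s/2}\qquad(j\ge0).\tag{12}$$

By (10), setting $\nu=0$ beyond $s^3$ changes each $e_j$ by $O(e^{-s})$, so (11) and (12) remain valid. After this truncation, put $\kappa=s^{-6}/B$ and $u=(s^4-\lambda)\kappa\nu$. Then $|u|\le Cs^{-2}\le1$ and
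$$\mu_ju_j=\kappa\{1(j=0)+e_j\}.$$

Integrating $q_j$ over $[\lambda,\lambda+1]$ gives $\mu_j\ge s^{-4}e^{-\lambda-1}$ for $j\le\lambda$. Integrating over $[j,j+1]$ and using Stirling's formula gives $\mu_j\ge s^{-6}/C$ for $\lambda<j\le s^4-1$. Since $u$ vanishes beyond $s^3$, a Poisson tail bound gives $\sum_{j>s^4-1}\mu_j|u_j|=O(e^{-2s})$. Consequently,
$$Eu(Z)=\kappa\{1+O(s^4Be^{-s/2})\}+O(e^{-2s}),\qquad I(u)\le C\kappa^2B^2s^{10}e^{-s}+O(e^{-2s})=O(s^{-2}e^{-s}).\qquad\square$$

**Lemma 5** *Let $c<c'<\infty$, $\lambda=c'\log n$ and $0<r<1$. Suppose that for each large $n$ there are a random variable $Z\in[\lambda,\log^4n]$ and a function $u$ with $|u|\le1$ such that*
$$Eu(Z)\ge n^{1-3r/2}(\log n)^{-7},\qquad I(u)=o(n^{-r}).\tag{13}$$
*Then $R_f$ and $R_m$ are both at least $n^{-r}/(C\log^{12}n)$. If $Z\le2\lambda$, this remains true under the additional restriction $g\le1$.*

*Proof.* We construct two priors under which the covariates are displaced in opposite directions, with the displacement hidden in cells that contain no observations.

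*The priors.* Scale $u$ down so that the first relation in (13) is an equality. Fix $\delta>0$ so small that $2a(1+2\delta)\le1-\delta$ and that
$$\ell=\frac{\lambda}{an(1+\delta)(1+2\delta)}\quad\text{satisfies}\quad(1-\delta)\ell\ge b_n .$$
Put $k=\lfloor n^r\rfloor$ and $\varepsilon=k\ell\delta\,Eu(Z)$. Then $\varepsilon$ is of exact order $n^{-r/2}(\log n)^{-6}$.

For $\omega\in\{-1,1\}$, draw independent pairs $(Z_i,\sigma_i)$, $i=\pm1,\dots,\pm k$, where $Z_i$ is distributed as $Z$ and
$$\sigma_i\in\{-1,1\},\qquad E[\sigma_i|Z_i]=\omega\,\mathrm{sgn}(i)\,u(Z_i).$$
Lay adjacent *inner cells* $1,\dots,k$ to the right of the origin and $-1,\dots,-k$ to its left. Cell $i$ has length $\ell(1+\delta\sigma_i)$. Attach an *outer cell* of length 1 at each end. Spread mass $Z_i$ uniformly over inner cell $i$, and mass $(1+\delta)n/2$ uniformly over each outer cell.

The total mass lies between $(1+\delta)n$ and $(1+2\delta)n$. Let $g$ be this intensity divided by its total mass. The choices of $\ell$ and $\delta$ give $g\ge a$ on every cell, and hence on $[-1,1]$. If $Z\le2\lambda$, then $g\le\max\{1/2,\,2a(1+2\delta)/(1-\delta)\}\le1$.

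Let
$$Y=\varsigma(1+X-\omega\varepsilon+\xi),$$
where $\xi$ is an independent standard normal variable. The distribution belongs to $\mathcal P_f$ if the constant $\varsigma$ is large enough, and to $\mathcal P_m$ if it is small enough. In either problem the target depends only on $\omega$, and its two values differ by at least $\varepsilon/C$.

*The transformed covariates.* First generate a Poisson process with the unnormalized intensity. Let $N_i$ be the count in inner cell $i$, and put $O_i=(N_i,\sigma_i1(N_i\ge1))$. The $O_i$ are independent. The probability that $N_i=0$ does not depend on $\omega$, and for $j\ge1$,
$$P\{O_i=(j,\pm1)\}=\tfrac12\mu_j\{1\pm\omega\,\mathrm{sgn}(i)u_j\}.$$
The squared Hellinger distance between the two laws of $O_i$ is therefore
$$\sum_{j\ge1}\mu_j\big(\sqrt{1+u_j}-\sqrt{1-u_j}\big)^2\le2I(u).$$

Let $\mathcal O$ consist of all the $O_i$, the two outer counts, and the relative position of each point within its cell. Given the $O_i$, the remaining components have a law that does not depend on $\omega$. The two laws of $\mathcal O$ thus have squared Hellinger distance at most $4kI(u)\to0$.

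All clipped differences among the points and the origin are functions of $\mathcal O$. Indeed, if an empty inner cell separates two of them, their distance is at least $(1-\delta)\ell\ge b_n$. Otherwise $\mathcal O$ gives the length of every cell involved.

*The responses.* For a point $X$, let $X^\circ$ be the location with the same cell and relative position when every $\sigma_i$ is replaced by 0. It is a function of $\mathcal O$. Put
$$D=\ell\delta\max_{\pm}\ \max_{l\le k}\Big|\sum_{i=1}^l(\sigma_{\pm i}-E\sigma_{\pm i})\Big| .$$
Doob's inequality gives $ED^2\le8k\ell^2$.

The right and left outer cells are displaced by $\ell\delta\sum_{i=1}^k\sigma_i$ and $-\ell\delta\sum_{i=1}^k\sigma_{-i}$. Both displacements have mean $\omega\varepsilon$. Hence $|X-\omega\varepsilon-X^\circ|$ is at most $D$ in the outer cells and at most $D+\varepsilon+\ell$ in the inner cells. Given the pairs $(Z_i,\sigma_i)$, the expected number of points is at most $2n$ in total and at most $2k\log^4n$ in the inner cells. It follows that
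$$E\sum_{\text{points}}(X-\omega\varepsilon-X^\circ)^2\le C\big(nk\ell^2+k\varepsilon^2\log^4n\big)\to0 .\tag{14}$$

Replace each response by $Y^\circ=\varsigma(1+X^\circ+\xi)$. For either $\omega$, the Kullback–Leibler divergence between the original and the modified joint laws is half the left side of (14). By Pinsker's inequality, the replacement changes the law by $o(1)$ in total variation. After the replacement, the conditional law of the responses given $\mathcal O$ does not depend on $\omega$. Therefore the two laws of $\mathcal O$ together with the original responses are at total variation distance $o(1)$.

*Fixed sample size.* Uniformly over the priors, the process has at least $n$ points with probability $1-o(1)$. On this event choose $n$ of them at random, in random order. Given $g$, the chosen pairs form an independent sample from the model. By Lemma 1, their data $\mathcal D_{b_n}$ can be computed from $\mathcal O$, the responses and the random choice. So the two mixture laws of $\mathcal D_{b_n}$ have total variation distance $v_n\to0$.

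If the two target values are $t_+$ and $t_-$, Le Cam's inequality bounds the maximal risk below by $(t_+-t_-)^2(1-v_n)/4\ge\varepsilon^2/C$. □

**The lower bound.** The bound $R_f\ge n^{-\beta/(\beta+1)}/C$ holds even for untransformed data, by the usual two-point argument. Take $g$ uniform on $[-1,1]$, and take $Y$ independent of $X$ and centred normal with large variance. Choose a smooth compactly supported $\psi$ with $\psi(0)=1$ and $\int\psi=0$. Add a small multiple of $h^\beta\psi(x/h)\psi(y/h)$ to the conditional density, where $h=n^{-1/(2\beta+2)}$. Both distributions lie in $\mathcal P_f$, and the Kullback–Leibler divergence between the samples is bounded. This settles the case $r_f=\beta/(\beta+1)$.

It remains to treat $r_f=\rho(c)\le10/11$. Take $c'>c$, and put $r=\rho(c')$ and $\tau=c'/r$. From (2), $\theta(1/20)=0.4070\ldots>2/5$, whereas $3/2-1/\rho(c)\le2/5$. Hence, for $c'$ close to $c$, relation (3) gives $\theta(\tau)=3/2-1/r$ and $\tau<1/20$.

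Apply Lemma 4 with $s=r\log n$. Then $\lambda=c'\log n$, $s^4\le\log^4n$ and $e^{-\theta(\tau)s}=n^{1-3r/2}$, so (13) holds. Applying Lemma 5 and letting $c'\downarrow c$, we obtain
$$\min(R_f,R_m)\ge n^{-\rho(c)-o(1)}\qquad\text{whenever }\rho(c)\le10/11 .\tag{15}$$
This completes the proof of Theorem 1. □

### Proof of Theorem 2

Take $r\le2\beta/(2\beta+1)$ as in Lemma 3, and use the estimator $\sum_iw_i(h_0)Y_i$, truncated to $[-M,M]$. On the event in Lemma 3, its conditional variance before truncation is at most $Cn^{-r}$. Its conditional bias is at most $C(h_0^\beta+\eta h_0)\le Cn^{-r/2}$. Thus $R_m\le Cn^{-r}$, and letting $r\uparrow r_m$ gives the upper bound. If $\rho(c)>2\beta/(2\beta+1)$, we may take $r=2\beta/(2\beta+1)$ itself.

The classical bound $R_m\ge n^{-2\beta/(2\beta+1)}/C$ follows by comparing $m=0$ with a small multiple of $h^\beta\psi(x/h)$, where $h=n^{-1/(2\beta+1)}$, under a uniform design and normal errors. Together with (15), this gives the stated lower bounds. □

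### Proof of Theorem 3

Here $c=0$. Fix $r\in(2/3,1)$ and choose $\gamma>0$ with $\gamma\log(4e)<3r/2-1$. Put $Q=\lceil\gamma\log n\rceil$ and $\lambda=c'\log n$, where $c'>0$ satisfies $(4ec'/\gamma)^\gamma\le e^{-1}$. Let $Z$ be uniform on the points $z_i=\lambda(1+i/Q)$, $i=0,\dots,Q$, so that $\lambda\le Z\le2\lambda$.

The Lagrange weights $\nu_i=\prod_{j\ne i}z_j/(z_j-z_i)$ satisfy $\sum_i\nu_i\psi(z_i)=\psi(0)$ for every polynomial $\psi$ of degree at most $Q$. Moreover,
$$\sum_i|\nu_i|\le\sum_i\frac{(2Q)^Q}{i!\,(Q-i)!}=\frac{(4Q)^Q}{Q!}\le(4e)^Q .$$
Put $u(z_i)=(4e)^{-Q}\nu_i$. Then $|u|\le1$ and $Eu(Z)=(4e)^{-Q}/(Q+1)\ge n^{1-3r/2}$.

For $j\ge1$ we have $q_j(0)=0$, so the weights annihilate the Taylor polynomial of $q_j$ of degree $Q$. The absolute values of the coefficients of $z^l$ in the functions $q_j$ sum over $j$ to $2^l/l!$. Since $4\lambda\le Q$,
$$I(u)\le\sum_{j\ge1}\big|E[u(Z)q_j(Z)]\big|\le\sum_{l>Q}\frac{(4\lambda)^l}{l!}\le\Big(\frac{4e\lambda}Q\Big)^Q\le\frac1n .$$
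Lemma 5 now bounds both risks below by $n^{-r}/(C\log^{12}n)$, using only designs with $g\le1$. Letting $r\downarrow2/3$ completes the proof. □
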